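# The Complexity of Optimal Decision Rules in Causal Sinkhorn Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of finding a globally optimal decision rule, among all measurable rules, in contextual distributionally robust optimization with a causal Sinkhorn or causal Wasserstein penalty. Suppose there are $M$ observed covariates, the transport cost is $\|\cdot\|_p^p$ with $p\in\{1,2\}$, the penalty is $\lambda$, and the entropic regularization is $\epsilon\ge0$. The robust loss at each observed covariate is convex in the decision, has range $B$, and is given by a first-order oracle. We show that an optimal rule is specified by $M$ scalars. Up to polynomial factors, a $\delta$-optimal rule can be computed in any dimension in time $M^{\mathcal O(\kappa)}$, where
$$\kappa=\min\Big\{(B/\delta)^{2/p},\ \big(B/(\lambda\epsilon\log M)\big)^{2/(2+p)}\Big\}.$$
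The factor $e^{B/\lambda\epsilon}$ in existing analyses thus becomes subexponential, with exponent $1/2$ for Gaussian kernels and $2/3$ for Laplace kernels. We prove a matching unconditional lower bound of $M^{\Omega(\kappa)}$ oracle calls for $\kappa$ between a universal constant and $\sqrt M$. For $p=2$, we also show that the multi-product feature-based newsvendor is NP-hard and that, under Gap-ETH, the exponent $1/2$ cannot be improved for it.

## 1 Introduction

In contextual stochastic optimization, a decision-maker observes covariates before acting and seeks a rule that maps covariates to decisions (Ban & Rudin, 2019; Sadana et al., 2025). Contextual distributionally robust optimization (DRO) protects this rule against shifts in the data. Yang et al. (2026) measure shifts by a causal transport distance. Zhang & Wang (2026) add the entropic regularization of Wang et al. (2025). Their Causal Sinkhorn DRO (Causal-SDRO) model has continuous worst-case distributions.

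Both models are posed over all measurable rules, but they have been solved in that generality only in special cases. Without regularization, optimal rules are known for one-dimensional decisions (Zhang et al., 2024; Yang et al., 2026). With regularization, Zhang & Wang (2026) ask for tractable and interpretable rules for general problems. They restrict the rule to a soft regression forest and compute a stationary point of the resulting nonconvex objective. This gives no bound on the distance to the optimal value. Moreover, the constants in their analysis are powers of $e^{\beta}$, where $\beta=B/(\lambda\epsilon)$ is the loss range divided by the product of the penalty and the regularization. This leaves the following question.

> *How hard is it to compute a decision rule that is optimal among all measurable rules?*

We answer this question for losses that are convex in the decision, for both transport costs used by Zhang & Wang (2026), and for every $\epsilon\ge0$. Our contributions are as follows.

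1. We show that an optimal rule is determined by $M$ scalars, one for each observed covariate. Each decision minimizes a weighted average of the robust losses at the observed covariates.

2. We bound the worst-case covariate density pointwise by a subexponential multiple of an explicit mixture that does not depend on the loss. This gives an algorithm that finds a globally $\delta$-optimal rule. Up to polynomial factors, its running time is the smaller of the two entries in the relevant row below.

   | Cost and kernel | Bound in terms of $\beta$ | Bound in terms of $\delta$ |
   |---|---|---|
   | $p=2$, Gaussian | $\exp\mathcal O\big(\beta^{1/2}\log^{1/2}M\big)$ | $M^{\mathcal O(B/\delta)}$ |
   | $p=1$, Laplace | $\exp\mathcal O\big(\beta^{2/3}\log^{1/3}M\big)$ | $M^{\mathcal O(B^2/\delta^2)}$ |

3. We prove that all four entries are optimal up to the constant in the exponent. The lower bound applies to every representation of the rule, including rules that query the loss at decision time. We also prove computational hardness for the multi-product newsvendor.

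Section 2 states the problem. Section 3 characterizes the optimal rule and bounds its worst-case distribution. Section 4 gives the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Related literature and proofs are in the appendix.

*Notation.* We write $[M]=\{1,\dots,M\}$, $\Delta_M$ for the probability simplex, and $\mathrm{KL}$ for relative entropy. Logarithms are natural. The relation $a\lesssim b$ means that $a\le cb$ for a universal constant $c$. The constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are also universal.

## 2 The Policy Optimization Problem

The data consist of distinct covariates $x_1,\dots,x_M\in\mathbb R^{d_x}$, with $M\ge2$. Covariate $x_m$ has observations $y_{m,1},\dots,y_{m,n_m}\in\mathbb R^{d_y}$ and weight $w_m=n_m/\sum_jn_j$. A *rule* is a measurable map $f:\mathbb R^{d_x}\to\mathcal Z\subseteq\mathbb R^{d_z}$, and $\Psi(z,y)$ is the loss.

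Fix $p\in\{1,2\}$, $\lambda>0$ and $\epsilon\ge0$, and put $\tau=\lambda\epsilon$. For $\epsilon>0$, let $K_m$ be the probability density proportional to $e^{-\|x-x_m\|_p^p/\epsilon}$. Let $\xi\in\mathbb R^{d_y}$ have density proportional to $e^{-\|\xi\|_p^p/\epsilon}$. The dual form of soft-constrained Causal-SDRO (Zhang & Wang, 2026, Remark 1) is
$$v^*=\inf_f J(f),\qquad J(f)=\sum_{m=1}^M w_mU_m(f),\tag{1}$$
where
$$U_m(f)=\tau\log\int e^{h_m(f(x))/\tau}K_m(x)\,dx,\qquad h_m(z)=\frac1{n_m}\sum_{i=1}^{n_m}\tau\log\mathbb E\,e^{\Psi(z,y_{m,i}+\xi)/\tau}.$$
For $\epsilon=0$, we use the causal Wasserstein counterparts (Yang et al., 2026):
$$U_m(f)=\sup_x\big\{h_m(f(x))-\lambda\|x-x_m\|_p^p\big\},\qquad h_m(z)=\frac1{n_m}\sum_{i=1}^{n_m}\sup_y\big\{\Psi(z,y)-\lambda\|y-y_{m,i}\|_p^p\big\}.$$
We take (1) as the definition of the problem and call $f$ *$\delta$-optimal* if $J(f)\le v^*+\delta$. The non-causal models are the case $n_m=1$.

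The *effective loss* $h_m$ is the objective of an ordinary DRO problem without covariates. We assume that it can be evaluated, and we study the additional cost of optimizing a rule.

**Assumption 1.**

1. The set $\mathcal Z$ is compact and convex and has a polynomial-time separation oracle. It contains a ball of radius $r_0$ and lies in a known ball of radius $r_1$.
2. Each $h_m:\mathcal Z\to[0,B]$ is convex and continuous.
3. One oracle call at $z\in\mathcal Z$ returns the value and a subgradient of every $h_m$. The answer is a Borel function of $z$.

We set $\beta=B/\tau$, with $\beta=\infty$ when $\epsilon=0$. Convexity of $\Psi$ in $z$ implies convexity of $h_m$. Adding a constant to $h_m$ only shifts $J$, so $B$ need only bound the oscillation of each $h_m$. Running times count oracle calls and real arithmetic operations, including elementary functions and uniform or Gaussian random draws.

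**Example 1 (Multi-product Feature-based Newsvendor).** Let $\mathcal Z$ be a box and
$$\Psi(z,y)=\sum_j\big[c_j^+(z_j-y_j)^++c_j^-(y_j-z_j)^+\big].$$
If $p=1$, suppose that $\lambda$ exceeds all unit costs. The expectation in $h_m$ factors into one-dimensional integrals, which have closed forms in terms of exponentials and the normal distribution function. Hence Assumption 1 holds with an explicit oracle. ♣

## 3 Finite-Dimensional Reformulation for Causal-SDRO

Section 3.1 reduces (1) to a convex problem in $M$ variables. Its objective contains a high-dimensional integral, which Section 3.2 controls.

### 3.1 Optimal Decision Rule

For $u\in\mathbb R^M$, define
$$\ell_u(x,z)=\begin{cases}\tau\log\sum_m w_mK_m(x)\,e^{(h_m(z)-u_m)/\tau},&\epsilon>0,\\[2pt] \max_m\{h_m(z)-u_m-\lambda\|x-x_m\|_p^p\},&\epsilon=0.\end{cases}$$
Let $\varphi_u(x)=\min_{z\in\mathcal Z}\ell_u(x,z)$, and let $f_u(x)$ be a measurable minimizer. Set
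$$\Phi(u)=\begin{cases}\tau\log\int e^{\varphi_u(x)/\tau}dx,&\epsilon>0,\\ \sup_x\varphi_u(x),&\epsilon=0,\end{cases}\qquad F(u)=\langle w,u\rangle+\Phi(u).$$

**Theorem 1 (Optimal Decision Rule).** *Under Assumption 1, the following hold.*

1. *The function $\Phi$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$.*
2. *If a rule satisfies $\ell_u(x,f(x))\le\varphi_u(x)+\delta'$ for all $x$, then $J(f)\le F(u)+\delta'$.*
3. *We have $v^*=\min_{u\in[0,B]^M}F(u)$. For every minimizer $u^*$, the rule $f_{u^*}$ is optimal.*

The proof is in Appendix B.1.

**Remark 1 (Interpretation).** For $\epsilon>0$, the optimality condition for $f_u(x)$ says that it minimizes $\sum_m\pi_m(x)h_m(z)$, where
$$\pi_m(x)\propto w_mK_m(x)\,e^{(h_m(f_u(x))-u_m)/\tau}.$$
The optimal rule is therefore a weighted prescription in the sense of Bertsimas & Kallus (2020). It starts from kernel weights and raises the weight of each covariate whose loss exceeds the level $u_m$. ♣

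### 3.2 Worst-Case Distribution

For $\epsilon>0$, the density $e^{(\varphi_{u^*}-\Phi(u^*))/\tau}$ is the covariate marginal of the worst-case distribution for $f_{u^*}$. A direct comparison with $\sum_mw_mK_m$ bounds the density ratio only by $e^{2\beta}$. We obtain a better bound by *pooling* covariates, that is, by moving several of them to one common distribution.

**Definition 1 (Pooled Distributions).** Let $\pi\in\Delta_M$. For $\epsilon>0$, let $g_\pi$ be the probability density proportional to $\prod_mK_m^{\pi_m}$, and let $D_m(\pi)=\tau\,\mathrm{KL}(g_\pi\|K_m)$.

For $\epsilon=0$, let $g_\pi$ be the point mass at $x_\pi$, and let $D_m(\pi)=\lambda\|x_\pi-x_m\|_p^p$. Here $x_\pi$ is the weighted mean if $p=2$ and the coordinatewise midpoint of the weighted medians if $p=1$.

The *pooling cost* and the *pooled loss* are
$$C(\pi)=\langle\pi,D(\pi)\rangle,\qquad G(\pi)=\min_{z\in\mathcal Z}\langle\pi,h(z)\rangle.\qquad\Diamond$$

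For $\epsilon>0$, every density $g$ satisfies $\sum_m\pi_m\mathrm{KL}(g\|K_m)=\mathrm{KL}(g\|g_\pi)-\log\int\prod_mK_m^{\pi_m}$. Consequently,
$$C(\pi)=\min_{\pi'\in\Delta_M}\langle\pi,D(\pi')\rangle,\qquad C(\pi)=-\tau\log\int\prod_mK_m^{\pi_m}.\tag{2}$$
The first identity also holds for $\epsilon=0$, so $C$ is concave and nonnegative in all cases. The Gibbs variational inequality, or the definition of $U_m$ when $\epsilon=0$, gives
$$U_m(f)\ge\mathbb E_{X\sim g_\pi}h_m(f(X))-D_m(\pi),\qquad\text{and hence}\qquad\langle\pi,U(f)\rangle\ge G(\pi)-C(\pi).\tag{3}$$

For $S\in[M]^k$, let $\pi_S$ be its empirical distribution and write $g_S=g_{\pi_S}$. When $\epsilon>0$, the density $g_S$ is Gaussian for $p=2$. For $p=1$, it is a product of piecewise exponential densities with at most $k+1$ pieces each. In both cases, we can sample from $g_S$ and evaluate $g_S$ and $D(\pi_S)$ in polynomial time.

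**Lemma 1 (Sparse Pooling).** *There is a universal constant $c_0\ge1$ with the following property. Let $\eta_k=c_0k^{-p/2}$, and let $S$ consist of $k$ independent draws from $\pi$. For all covariates and all $\epsilon\ge0$,*
$$\mathbb E\,C(\pi_S)\ge(1-\eta_k)C(\pi),\qquad \mathbb E\langle\pi,D(\pi_S)\rangle\le(1+\eta_k)C(\pi).$$
*For $p=2$, one may take $c_0=1$.*

The Gaussian case is a classical variance identity. The Laplace case needs a separate argument, because any additive error would accumulate over the coordinates. We call $k$ *admissible* if $\eta_k\le1$, and we define
$$\nu_k=M^{-k}\sum_{S\in[M]^k}g_S,\qquad W_k=M^ke^{2\eta_k\beta}.$$

**Theorem 2 (Envelope for the Worst-case Distribution).** *Let $k$ be admissible.*

1. *Under Assumption 1, if $\epsilon>0$ and $u\in[0,B]^M$, then*
$$e^{(\varphi_u(x)-\Phi(u))/\tau}\le W_k\,\nu_k(x)\qquad\text{for all }x.$$
2. *Let $\epsilon\ge0$, and let the $h_m$ be any convex continuous functions on $\mathcal Z$. Suppose $u\in\mathbb R^M$ satisfies $G(\pi)-\langle\pi,u\rangle\le\min\{B,(1+\eta_k)C(\pi)\}$ for all $\pi\in\Delta_M$. Then*
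$$\Phi(u)\le2\eta_kB+\tau k\log M.$$

The proofs are in Appendices B.2 and B.3. Neither bound depends on the dimensions or on the diameter of the data. The two terms of $\log W_k=k\log M+2c_0\beta k^{-p/2}$ balance when $k$ has order $(\beta/\log M)^{2/(2+p)}$. This is the source of the exponents $1/2$ and $2/3$.

## 4 Algorithm for Solving Causal-SDRO

Each part of Theorem 2 yields a finite convex program. Section 4.1 states these programs, and Section 4.2 chooses between them. Throughout this section, Assumption 1 holds, $0<\delta\le B$, and $\alpha\in(0,1)$.

### 4.1 Two Finite Convex Programs

The first program assigns one decision to each pool:
$$V_k=\min_{z_S\in\mathcal Z,\ S\in[M]^k}\ \sum_mw_m\max_S\big\{h_m(z_S)-D_m(\pi_S)\big\}.\tag{Pooled}$$

**Proposition 1 (Pooled Program).** *Let $k$ be admissible. Then $V_k\le v^*$. For any feasible $(z_S)$, the vector with entries $u_m=\max_S\{h_m(z_S)-D_m(\pi_S)\}$ satisfies*
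$$F(u)\le\langle w,u\rangle+2\eta_kB+\tau k\log M.$$

The second program, for $\epsilon>0$, uses independent samples $X_1,\dots,X_n\sim\nu_k$:
$$\min_{u\in[0,B]^M,\ z_1,\dots,z_n\in\mathcal Z}\ \langle w,u\rangle+\tau\log\Big(\frac1n\sum_{j=1}^n\frac{e^{\ell_u(X_j,z_j)/\tau}}{\nu_k(X_j)}\Big).\tag{Sampled}$$

**Proposition 2 (Sampled Program).** *Let $k$ be admissible and*
$$n=\Big\lceil3W_k\Big(\frac{32(B+\tau)}{\delta}\Big)^2\Big(M\log\frac{32B}\delta+\log\frac2\alpha\Big)\Big\rceil.$$
*With probability at least $1-\alpha$, the value of (Sampled) is within $\delta/8$ of $v^*$, and every $\delta/4$-optimal solution satisfies $F(u)\le v^*+\delta/2$.*

### 4.2 A Globally Optimal Algorithm

Define
$$\kappa_1=(B/\delta)^{2/p},\qquad\kappa_2=(\beta/\log M)^{2/(2+p)},\qquad\kappa=\min\{\kappa_1,\kappa_2\}.$$

**Algorithm 1.**

1. Set $k_1=\lceil(8c_0B/\delta)^{2/p}\rceil$.
2. If $\tau k_1\log M\le\delta/4$, solve (Pooled) with $k=k_1$ to accuracy $\delta/4$, and form $u$ as in Proposition 1.
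3. Otherwise, solve (Sampled) to accuracy $\delta/4$, with $k=\lceil\max\{c_0^{2/p},\kappa_2\}\rceil$ and $n$ as in Proposition 2.
4. Return $u$ and the objective value found.

*Decision rule:* given $x$, minimize $\ell_u(x,\cdot)$ over $\mathcal Z$ to accuracy $\delta/4$.

**Theorem 3 (Complexity of Algorithm 1).** *With probability at least $1-\alpha$, Algorithm 1 returns a $\delta$-optimal rule and a number within $\delta$ of $v^*$. Its running time is*
$$M^{\mathcal O(\kappa)}\cdot\mathrm{poly}\Big(M,d_x,d_z,\frac{B+\tau}\delta,\log\frac{r_1}{r_0},\log\frac1\alpha\Big).$$
*Each decision then takes time polynomial in $M$, $d_x$, $d_z$, $\log(B/\delta)$ and $\log(r_1/r_0)$. For $\epsilon=0$, the algorithm is deterministic.*

The proofs for this section are in Appendix B.4.

**Remark 2 (Hard-constrained Causal-SDRO).** Suppose $0\le\Psi\le B$ and $\epsilon>0$. The dual of the hard-constrained model is $\inf_{\lambda>0}\{\lambda\bar\rho+v^*(\lambda)\}$, where $\bar\rho>0$ is the shifted radius of Zhang & Wang (2026). The function $v^*(\lambda)$ is nonincreasing and takes values in $[0,B]$. Restricting $\lambda$ to the values $j\delta/\bar\rho$ with $1\le j\le\lceil B/\delta\rceil$ therefore costs at most $\delta$. Running Algorithm 1 at these values solves this dual to accuracy $\mathcal O(\delta)$, with $\beta\le B\bar\rho/(\delta\epsilon)$ in every run. ♣

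## 5 Lower Bounds

Section 5.1 shows that the exponent $\kappa$ is necessary in the oracle model. Section 5.2 gives a conditional lower bound for explicit losses.

### 5.1 Oracle Complexity

We give the algorithm all of the data except the loss, and we allow unlimited computation. It may call the oracle during training and again after seeing a new covariate $x$. For each random seed, its output as a function of $x$ is a rule, which we assume is jointly measurable in $x$ and the seed. Its *budget* is the largest number of calls used for training and one decision together.

**Theorem 4 (Matching Lower Bound).** *There are universal constants $c,\kappa_0>0$ with the following property. Let $p\in\{1,2\}$, $\lambda>0$, $\epsilon\ge0$, $B$, $\delta$ and $M$ satisfy $\kappa_0\le\kappa\le\sqrt M$. Suppose a randomized algorithm produces a $\delta$-optimal rule with probability at least $2/3$ on every instance with these parameters that satisfies Assumption 1 and has $d_x,d_z\le M$. Then its budget is at least $M^{c\kappa}$.*

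*This remains true if $d_y=1$, the loss $\Psi$ takes values in $[0,B]$ and is convex in $z$, and each call also reveals $\Psi(z,y)$ and a subgradient in $z$ for every $y$.*

The proof, in Appendix B.5, hides a partition of the covariates into pools that are profitable for the adversary. One additional decision coordinate forces every near-optimal rule to reveal whether such a partition exists.

### 5.2 The Feature-based Newsvendor Problem

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017). It concerns 3-CNF formulas with $n$ variables and $\mathcal O(n)$ clauses. It asserts that, for some $c>0$, distinguishing satisfiable formulas from those in which at most a $1-c$ fraction of clauses can be satisfied takes time $2^{\Omega(n)}$.

**Theorem 5 (Hardness of the Multi-product Newsvendor).** *Consider Example 1 with $p=2$, $\lambda=1$, $n_m=1$, all unit costs equal to one, and $B=M$. There is a constant $\delta_0>0$ such that the following hold.*

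1. *Approximating $v^*$ within $\delta_0$ is NP-hard, both for $\epsilon=0$ and for $\epsilon$ of order $1/(M\log M)$.*
2. *Under Gap-ETH, this task requires time $2^{\Omega(B/\delta_0)}$ in the first case and $2^{\Omega(\sqrt{\beta/\log\beta})}$ in the second.*

The proof is in Appendix B.6. Both bounds match Theorem 3 up to a logarithmic factor in the exponent.

**Remark 3 (Comparison with Parametric Rules).** Under Gap-ETH, evaluating $J(f)$ within a small constant multiple of $B$ takes time $2^{\Omega(\beta)}$ when $f$ is a given soft regression forest of size polynomial in $\beta$ (Appendix B.7). Thus, for data of polynomial size, optimizing over all measurable rules is faster in the worst case than evaluating one forest. The envelope in Theorem 2 relies on the pointwise optimality of $f_u$. ♣

## 6 Conclusion

For convex effective losses, the oracle complexity of Causal-SDRO over all measurable rules is $M^{\Theta(\kappa)}$, up to polynomial factors, throughout the range $\kappa_0\le\kappa\le\sqrt M$. The result covers vector decisions, both standard transport costs, and the causal Wasserstein model. It assumes access to the effective losses, whose evaluation can itself be hard for a general loss in high-dimensional $y$. We have not optimized the constants, which are large for $p=1$. Practical implementations and the statistical behavior of the optimal rule remain open.

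## References

J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 2022.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

G.-Y. Ban and C. Rudin. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 2019.

D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science*, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2002.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

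R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.

N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *Journal of Machine Learning Research*, 2023.

Y. Hu, J. Wang, X. Chen, and N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Symposium on Computational Geometry*, 1994.

M. Li, B. Ma, and L. Wang. Finding similar regions in many sequences. *Journal of Computer and System Sciences*, 2002.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

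A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

U. Sadana, A. Chenreddy, E. Delage, A. Forel, E. Frejinger, and T. Vidal. A survey of contextual optimization methods for decision-making under uncertainty. *European Journal of Operational Research*, 2025.

B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

Jiaqi Wang and W. Xie. Closing the gap: Efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.

Jie Wang, R. Gao, and Y. Xie. Sinkhorn distributionally robust optimization. *Operations Research*, 2025.

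Jie Wang and Y. Xie. A data-driven approach to robust hypothesis testing using Sinkhorn uncertainty sets. *IEEE International Symposium on Information Theory*, 2022.

J. Yang, L. Zhang, N. Chen, R. Gao, and M. Hu. Decision making with side information: A causal transport robust approach. *Operations Research*, 2026.

Z. Yuan and J. Wang. Variable selection for feature-based newsvendor. arXiv:2609.01544, 2026.

F. Zhang and J. Wang. Contextual distributionally robust optimization with causal and continuous structure. arXiv:2601.11016, 2026.

L. Zhang, J. Yang, and R. Gao. Optimal robust policy for feature-based newsvendor. *Management Science*, 2024.

# Appendix

## A Related Literature

*On nonparametric robust rules.* Zhang et al. (2024) solve the single-product Wasserstein newsvendor over all rules. Yang et al. (2026) treat convex losses with a scalar decision under causal transport. García Trillos et al. (2023) express adversarial classification as a generalized barycenter problem, in which the adversary pools points as in (3). Wang & Xie (2022) optimize over all binary detectors under Sinkhorn ambiguity by an importance-sampling approximation, and they leave its consistency open. Theorem 1 follows from a standard variational argument. Our main results are the complexity bounds built on it.

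*On algorithms for Sinkhorn DRO.* Wang et al. (2025), Hu et al. (2024), Şen et al. (2026), and Zhang & Wang (2026) develop stochastic gradient methods for nested expectations with a finite-dimensional decision or parameter. These analyses concentrate on the dependence on the accuracy. We optimize over all rules and determine the dependence on $\beta$. Our oracle is stronger than theirs, because it evaluates the inner expectation over $y$.

*On sparse approximation.* Approximating a mean by a few samples is Maurey's method (Pisier, 1981). For $p=2$, Lemma 1 is the identity used by Inaba et al. (1994) for clustering and by Wang & Xie (2025) in their approximation scheme for Wasserstein barycenters. Sampled coordinatewise majorities appear in Li et al. (2002). Program (Pooled) adapts these ideas to policy optimization. The replace-one argument in Appendix B.2 comes from algorithmic stability (Bousquet & Elisseeff, 2002).

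*On Gibbs measures of low complexity.* Chatterjee & Dembo (2016) and Eldan (2018) show that Gibbs measures whose potentials have a small set of gradients admit mean-field approximations. Theorem 2 is in this spirit, and its pointwise maximum over a family of densities is reminiscent of Shtarkov (1987). It gives pointwise domination, covers Laplace kernels, and depends on the loss range rather than on the size of the gradients.

*On hardness.* The oracle model follows Nemirovski & Yudin (1983). Altschuler & Boix-Adserà (2022) prove that Wasserstein barycenters are NP-hard to compute. Yuan & Wang (2026) prove NP-hardness for the feature-based newsvendor with a sparsity constraint on a linear rule. Theorem 5 places no restriction on the rule.

## B Omitted Analyses and Proofs

### B.1 Proof of Theorem 1 in Section 3.1

The function $\ell_u$ is continuous in $(x,z)$ and $\mathcal Z$ is compact, so a Borel minimizer $f_u$ exists. Moreover, $\ell_u(x,z)$ is jointly convex in $(u,z)$ and $1$-Lipschitz in $u$ for $\|\cdot\|_\infty$. Hence $\varphi_u(x)$ is convex and $1$-Lipschitz in $u$. Both properties pass to $\Phi$, where convexity uses Hölder's inequality when $\epsilon>0$. This proves part 1.

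For every rule $f$, the definitions give
$$\begin{aligned}\tau\log\int e^{\ell_u(x,f(x))/\tau}dx&=\tau\log\sum_mw_me^{(U_m(f)-u_m)/\tau}&&(\epsilon>0),\\ \sup_x\ell_u(x,f(x))&=\max_m\{U_m(f)-u_m\}&&(\epsilon=0).\end{aligned}\tag{4}$$
By Jensen's inequality, the right side is at least $J(f)-\langle w,u\rangle$. Under the hypothesis of part 2, the left side is at most $\Phi(u)+\delta'$. This proves part 2. In particular, $v^*\le J(f_u)\le F(u)$.

For any rule $f$, take $u=U(f)\in[0,B]^M$. The right side of (4) is then zero, and the left side is at least $\Phi(u)$. Hence $F(U(f))\le J(f)$. Since $F$ is continuous, part 3 follows. ∎

At a minimizer $u^*$ with $\epsilon>0$, Jensen's inequality is tight, so $U_m(f_{u^*})=u^*_m+\Phi(u^*)$ for all $m$. Therefore
$$e^{(\varphi_{u^*}(x)-\Phi(u^*))/\tau}=\sum_mw_mK_m(x)\,e^{(h_m(f_{u^*}(x))-U_m(f_{u^*}))/\tau}.$$
This is the worst-case covariate marginal mentioned in Section 3.2.

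### B.2 Proof of Lemma 1 in Section 3.2

For $p=2$ and every $\epsilon\ge0$, we have $D_m(\pi)=\lambda\|x_\pi-x_m\|_2^2$, where $x_\pi=\sum_m\pi_mx_m$. Since $\lambda\mathbb E\|x_{\pi_S}-x_\pi\|_2^2=C(\pi)/k$, the two expectations in the lemma equal $(1-1/k)C(\pi)$ and $(1+1/k)C(\pi)$.

Now let $p=1$. By (2), $\mathbb E\,C(\pi_S)\le C(\pi)\le\mathbb E\langle\pi,D(\pi_S)\rangle$. It therefore suffices to prove that
$$\Gamma:=\mathbb E\langle\pi-\pi_S,D(\pi_S)\rangle\lesssim C(\pi)/\sqrt k.\tag{5}$$
Both sides are sums over coordinates, so we may assume $d_x=1$. We first treat $\epsilon>0$ and rescale so that $\epsilon=\lambda=1$.

Let $Y,Y_1,\dots,Y_k$ be independent with law $\sum_m\pi_m\delta_{x_m}$. Define $L(x)=\mathbb E|x-Y|$ and $L_S(x)=k^{-1}\sum_i|x-Y_i|$. Then $g_S\propto e^{-L_S}$. The entropy terms in (5) cancel, which leaves
$$\Gamma=\mathbb E\,\mathbb E_{X\sim g_S}[L(X)-L_S(X)].\tag{6}$$

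**Step 1. A lower bound on the pooling cost.** By direct integration in (2), two equally weighted points at distance $r$ have pooling cost
$$\frac r2-\log\Big(1+\frac r2\Big)\ge\frac{r^2}{8+4r}\ge\frac{\min\{r,r^2\}}{12}.$$
Put $r=|Y-Y_1|$ and $H=\mathbb E\min\{r,r^2\}$. Concavity of $C$, applied to a sample of size two, gives $H\le12C(\pi)$. It remains to prove that $\Gamma\lesssim H/\sqrt k$.

**Step 2. Tails.** Let $P$ be the distribution function of $Y$. Let $a=\inf\{t:P(t)\ge1/4\}$ and $b=\inf\{t:P(t)\ge3/4\}$. Let $\mathcal E$ be the event that at most $3k/8-1$ of $Y_2,\dots,Y_k$ lie below $a$, and at most $3k/8-1$ lie above $b$.

Each count has mean and variance at most $k/4$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le128/k$ for $k\ge16$, and this bound is trivial for smaller $k$.

On $\mathcal E$, for every value of $Y_1$, the slope of $L_S$ is at least $1/4$ on $(b,\infty)$ and at most $-1/4$ on $(-\infty,a)$. Thus $g_S(x+s)\le e^{-s/4}g_S(x)$ for $x\ge b$ and $s\ge0$, and symmetrically on the left. Integrating gives
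$$\Pr_{g_S}(X>b+s)\le e^{-s/4},\qquad\Pr_{g_S}(X<a-s)\le e^{-s/4}.\tag{7}$$
The same bounds hold if the term $|x-Y_1|$ in $L_S$ is replaced by a convex combination of $|x-Y_1|$ and $|x-Y|$.

**Step 3. The case $b-a\le\sqrt k$.** Let $\psi(x)=|x-Y|-|x-Y_1|$, and let $g^t\propto g_Se^{-t\psi/k}$ for $t\in[0,1]$. By (6) and the symmetry of the sample, $\Gamma=\mathbb E\,\mathbb E_{g^0}\psi$. Exchanging $Y$ and $Y_1$ gives $\Gamma=-\mathbb E\,\mathbb E_{g^1}\psi$. Hence $2\Gamma=\mathbb E\,I$, where
$$I=\mathbb E_{g^0}\psi-\mathbb E_{g^1}\psi=\frac1k\int_0^1\mathrm{Var}_{g^t}(\psi)\,dt.$$
Since $|\psi|\le r$, we always have $I\le\min\{2r,r^2/k\}\le2\min\{r,r^2\}$.

On $\mathcal E$, the bounds (7) give $\mathrm{Var}_{g^t}(X)\lesssim1+(b-a)^2\lesssim k$. The function $\psi$ is $2$-Lipschitz, so on $\mathcal E$,
$$I\lesssim\frac{\min\{r^2,k\}}k\le\frac{\min\{r,r^2\}}{\sqrt k}.$$
The event $\mathcal E$ is independent of $r$. Therefore $\Gamma\lesssim H/\sqrt k+H\Pr(\mathcal E^c)\lesssim H/\sqrt k$.

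**Step 4. The case $b-a>\sqrt k$.** With probability at least $1/8$, we have $r\ge b-a>1$. Hence $H\ge(b-a)/8$ and $\mathbb E\,r\le1+H\le9H$.

Let $P_S$ be the empirical distribution function of the sample, and let $Q_S$ be the distribution function of $g_S$. The function $L-L_S$ has mean zero at each point. Its derivative is $2(P-P_S)$, which has compact support. Integration by parts in (6) therefore yields
$$\Gamma=2\int\mathrm{Cov}\big(P_S(t),Q_S(t)\big)\,dt.\tag{8}$$
On $[a,b]$, the Cauchy–Schwarz inequality bounds the covariance by $1/(4\sqrt k)$. For $t>b$, the symmetry of the sample and (7) give
$$\begin{aligned}\mathrm{Cov}(P_S(t),Q_S(t))&\le\mathbb E\big[(1-P_S(t))(1-Q_S(t))\big]\\&=\mathbb E\big[\mathbf 1_{\{Y_1>t\}}(1-Q_S(t))\big]\le e^{-(t-b)/4}+\frac{128}k(1-P(t)).\end{aligned}$$
A symmetric bound holds for $t<a$. Since $\mathbb E\,r=2\int P(1-P)$, we have $\int_{-\infty}^aP+\int_b^\infty(1-P)\le\mathbb E\,r$. It follows that
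$$\Gamma\lesssim\frac{b-a}{\sqrt k}+1+\frac Hk\lesssim\frac H{\sqrt k},$$
where the last step uses $1<(b-a)/\sqrt k$. This proves (5) for $\epsilon>0$.

**Step 5. The case $\epsilon=0$.** Take $\lambda=1$. Identities (6) and (8) still hold. On $\mathcal E$, the sample median lies in $[a,b]$. The covariance bounds of Step 4 therefore hold for every value of $b-a$, without the exponential terms. Thus
$$\Gamma\lesssim\frac{b-a}{\sqrt k}+\frac1k\Big(\int_{-\infty}^aP+\int_b^\infty(1-P)\Big).$$
Since $C(\pi)=\int\min\{P,1-P\}$, this proves (5). ∎

### B.3 Proof of Theorem 2 in Section 3.2

Write $\eta=\eta_k$, and first let $\epsilon>0$. Define
$$A(\pi)=G(\pi)-\langle\pi,u\rangle-\tau\,\mathrm{KL}(\pi\|w).$$
The Gibbs variational formula gives
$$\ell_u(x,z)=\max_{\pi\in\Delta_M}\Big\{\langle\pi,h(z)-u\rangle-\tau\,\mathrm{KL}(\pi\|w)+\tau\sum_m\pi_m\log K_m(x)\Big\}.$$
The expression in braces is continuous, convex in $z$, and concave in $\pi$. Both domains are compact and convex, so the minimax theorem yields
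$$\varphi_u(x)=\max_\pi\Big\{A(\pi)+\tau\sum_m\pi_m\log K_m(x)\Big\}.\tag{9}$$
Fixing $\pi$ in (9), exponentiating, and integrating with (2), we obtain
$$\Phi(u)\ge A(\pi)-C(\pi)\qquad\text{for all }\pi.\tag{10}$$

By (2), $\tau\log g_S(x)=C(\pi_S)+\tau\sum_m(\pi_S)_m\log K_m(x)$. We average this identity over $k$ independent draws from $\pi$ and apply Lemma 1:
$$\tau\sum_m\pi_m\log K_m(x)\le\tau\log\max_Sg_S(x)-(1-\eta)C(\pi).$$
Since $\max_Sg_S\le M^k\nu_k$, substitution into (9) gives
$$\varphi_u(x)\le\Lambda+\tau\log\big(M^k\nu_k(x)\big),\qquad\Lambda:=\max_\pi\{A(\pi)-(1-\eta)C(\pi)\}.\tag{11}$$

*Part 1.* Here $A\le B$ and $\Phi(u)\ge-B$. By (10),
$$A-(1-\eta)C=(1-\eta)(A-C)+\eta A\le(1-\eta)\Phi(u)+\eta B\le\Phi(u)+2\eta B.$$
Together with (11), this proves the claim.

*Part 2.* Fix $\pi$ and let $t=G(\pi)-\langle\pi,u\rangle$. By hypothesis, $t\le B$ and $C(\pi)\ge t/(1+\eta)$. Hence
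$$t-(1-\eta)C(\pi)\le\frac{2\eta t}{1+\eta}\le2\eta B.\tag{12}$$
For $\epsilon>0$, this gives $\Lambda\le2\eta B$, and the claim follows by exponentiating and integrating (11). For $\epsilon=0$, the minimax theorem gives
$$\varphi_u(x)=\max_\pi\Big\{G(\pi)-\langle\pi,u\rangle-\lambda\sum_m\pi_m\|x-x_m\|_p^p\Big\}.$$
Thus $\Phi(u)=\max_\pi\{G(\pi)-\langle\pi,u\rangle-C(\pi)\}$, which is at most $2\eta B$ by (12). ∎

### B.4 Proofs of the Results in Section 4

**Proof of Proposition 1.** Given a rule $f$, let $z_S=\mathbb E_{g_S}f(X)\in\mathcal Z$. Convexity and (3) give $h_m(z_S)-D_m(\pi_S)\le U_m(f)$ for all $m$ and $S$. Hence $V_k\le v^*$.

Now take any feasible $(z_S)$. We have $D_m\ge0$, with equality for $S=(m,\dots,m)$. Therefore $u\in[0,B]^M$, and $G(\pi)-\langle\pi,u\rangle\le B$. For every $\pi$ and $S$, we also have
$$G(\pi)-\langle\pi,u\rangle\le\langle\pi,h(z_S)-u\rangle\le\langle\pi,D(\pi_S)\rangle.$$
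Averaging over $S$ and applying Lemma 1 bounds the left side by $(1+\eta_k)C(\pi)$. Theorem 2(2) completes the proof. ∎

**Proof of Proposition 2.** Minimizing (Sampled) over the $z_j$ leaves $\langle w,u\rangle+\widehat\Phi(u)$, where
$$\widehat\Phi(u)=\tau\log\Big(\frac1n\sum_j\frac{e^{\varphi_u(X_j)/\tau}}{\nu_k(X_j)}\Big).$$
Fix $u\in[0,B]^M$. The variables $e^{(\varphi_u(X_j)-\Phi(u))/\tau}/\nu_k(X_j)$ are independent and have mean one. By Theorem 2(1), they lie in $[0,W_k]$.

Let $\theta=\delta/(32(B+\tau))$. By the multiplicative Chernoff bound, their average lies in $[1-\theta,1+\theta]$ except with probability $2e^{-n\theta^2/(3W_k)}$. When it does, $|\widehat\Phi(u)-\Phi(u)|\le2\tau\theta\le\delta/16$.

The cube $[0,B]^M$ has a $\delta/32$-net in $\|\cdot\|_\infty$ with at most $(32B/\delta)^M$ points. Both $\Phi$ and $\widehat\Phi$ are $1$-Lipschitz. A union bound therefore gives $|\widehat\Phi-\Phi|\le\delta/8$ on the whole cube, with probability at least $1-\alpha$. Both claims now follow from Theorem 1(3). ∎

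**Proof of Theorem 3.** *Accuracy.* The values of $k$ in both branches are admissible. In Step 2, $2\eta_{k_1}B\le\delta/4$, so Proposition 1 gives
$$v^*\le F(u)\le\langle w,u\rangle+\delta/2\le v^*+3\delta/4.$$
In Step 3, Proposition 2 gives $F(u)\le v^*+\delta/2$ with probability at least $1-\alpha$. In both cases, the returned value is within $\delta$ of $v^*$, and the rule is $\delta$-optimal by Theorem 1(2).

*Size of the programs.* We have $k_1\lesssim\kappa_1$. If Step 2 is used and $\epsilon>0$, then
$$k_1^{1+p/2}\lesssim k_1B/\delta\le\beta/(4\log M),$$
so $k_1\lesssim\kappa_2$. For $\epsilon=0$, we have $\kappa_2=\infty$. In either case, (Pooled) has $M^{\mathcal O(\kappa)}$ decision vectors.

If Step 3 is used, then $\beta/\log M<4k_1B/\delta\lesssim\kappa_1^{1+p/2}$, so $\kappa_2\lesssim\kappa$. Moreover, $\eta_k\beta\le c_0\kappa_2\log M$. Hence $W_k=M^{\mathcal O(1+\kappa)}$.

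*Solving the programs.* We use the ellipsoid method (Bubeck, 2015, Theorem 2.4). Consider a convex function of oscillation $V$ on a convex body in $\mathbb R^D$ whose outer and inner radii have ratio $\varrho$. The method minimizes it to accuracy $\delta'$ in $\mathcal O(D^2\log(2+V\varrho/\delta'))$ iterations. Each iteration uses one separation call, at most one first-order call, and $\mathrm{poly}(D)$ operations.

Both programs are convex and have oscillation at most $3B$. Their domains are products of copies of $\mathcal Z$ and of intervals, which we rescale to length $2r_0$. A subgradient of either objective needs one oracle call per decision vector. This gives the stated training time.

Finally, $\ell_u(x,\cdot)$ is convex and has oscillation at most $B$, which gives the decision time. The ellipsoid method is deterministic and the oracle is Borel, so the resulting rule is measurable. ∎

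### B.5 Proof of Theorem 4 in Section 5.1

For a $k$-element set $T\subseteq[n]$, write $\pi_T=\mathbf 1_T/k$. We first construct base losses $a_i$ for which no pool is profitable. We also construct perturbations $b_T$ that make the pool $T$ profitable but are hard to detect.

**Lemma 2 (Hidden Pools).** *There is a universal constant $c_1$ with the following property. Let $n\ge2$, $1\le k\le n$ and $R>0$. Put $\gamma=Rk^{-p/2}/16$ and $d=\lceil c_1k\log n\rceil$, and suppose $2\tau d\le\gamma$.*

*Then there are covariates $x_1,\dots,x_n$ and a ball or cube $\mathcal Z_0$, both in dimension at most $\max\{n,d\}$. There are also convex functions $a_i$ and continuous functions $b_T$, with every $a_i+b_T$ convex, such that the following hold on $\mathcal Z_0$.*

1. *We have $-R\le a_i\le4R$, and $\min_z\langle\pi,a(z)\rangle\le\min\{R,C(\pi)\}$ for all $\pi\in\Delta_n$.*
2. *For all $T$ and $z$, we have $b_T(z)\le32\gamma$ and $\langle\pi_T,a(z)\rangle+b_T(z)\ge C(\pi_T)+\gamma$.*
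3. *For each $z$, there is a set $I(z)\subseteq[n]$ of size at most $1024k$ such that $b_T(z)\ge0$ implies $|T\cap I(z)|\ge k/1024$.*

**Proof.** *The case $p=2$.* Let $\mathcal Z_0$ be the unit ball of $\mathbb R^n$, and let $e_i$ be the standard basis vectors. Set
$$x_i=\sqrt{R/\lambda}\,e_i,\qquad a_i(z)=R\|z-e_i\|_2^2,\qquad b_T(z)=\gamma-R\|z-\pi_T\|_2^2.$$
Each $a_i+b_T$ is affine. We have $C(\pi)=R(1-\|\pi\|_2^2)$ and $\langle\pi,a(z)\rangle=C(\pi)+R\|z-\pi\|_2^2$, which give parts 1 and 2.

If $b_T(z)\ge0$ and $b_{T'}(z)\ge0$, then
$$\frac{2(k-|T\cap T'|)}{k^2}=\|\pi_T-\pi_{T'}\|_2^2\le\frac1{4k}.$$
Hence $|T\cap T'|\ge7k/8$. For part 3, take $I(z)$ to be any one set $T'$ with $b_{T'}(z)\ge0$, or the empty set if there is none.

*The case $p=1$.* We choose a matrix $\Sigma\in\{\pm1\}^{d\times n}$ such that
$$\tfrac12\sqrt{|I|}\le\frac{\|\Sigma\mathbf 1_I\|_1}d\le2\sqrt{|I|}\qquad\text{whenever }|I|\le1024k.\tag{13}$$
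To see that one exists, draw the entries independently and uniformly. For a fixed nonempty $I$, the variables $|(\Sigma\mathbf 1_I)_j|/\sqrt{|I|}$ are independent and uniformly sub-Gaussian. By their second and fourth moments, their mean lies in $[1/\sqrt3,1]$. Thus (13) fails for $I$ with probability at most $2e^{-c'd}$, for a universal $c'>0$. There are at most $n^{1024k}$ such sets, so a union bound applies when $c_1$ is large.

Let $x_i$ be $R/(\lambda d)$ times the $i$-th column of $\Sigma$, and write $N(\pi)=\|\Sigma\pi\|_1/d$. For $\epsilon>0$, put $\sigma=R/(\tau d)$ and $t_j=\sigma(\Sigma\pi)_j$. Integrating (2) in each coordinate gives
$$C(\pi)=\tau\sum_{j=1}^d\Big[\sigma-\log\Big(\cosh t_j+\sigma\frac{\sinh t_j}{t_j}\Big)\Big].$$
Since $\sinh t/t=\frac12\int_{-1}^1e^{ts}ds$, we have $e^{|t|/2}/4\le\sinh t/t\le\cosh t\le e^{|t|}$. With $R'=\tau d(\sigma-\log(1+\sigma))\in[0,R]$, it follows that
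$$R'-RN(\pi)\le C(\pi)\le R'-\tfrac12RN(\pi)+2\tau d.\tag{14}$$
For $\epsilon=0$, we have $C(\pi)=R-RN(\pi)$, so (14) holds with $R'=R$.

Let $\mathcal Z_0=[-1,1]^d$ and $v=\Sigma^\top z/d$. Set
$$a_i(z)=R'-Rv_i,\qquad b_T(z)=R\langle v,\pi_T\rangle-2\gamma.$$
Then $\min_z\langle\pi,a(z)\rangle=R'-RN(\pi)$, so part 1 follows from (14).

By (13), $8\gamma\le RN(\pi_T)\le32\gamma$. This gives $b_T\le32\gamma$ and, by (14), $C(\pi_T)\le R'-3\gamma$. Since $\langle\pi_T,a(z)\rangle+b_T(z)=R'-2\gamma$, part 2 follows.

For part 3, let $I(z)=\{i:v_i>1/(16\sqrt k)\}$. By (13), $\langle v,\mathbf 1_I\rangle\le2\sqrt{|I|}$ whenever $|I|\le1024k$. A subset of $I(z)$ of size $1024k$ would violate this bound, so $|I(z)|<1024k$. If $b_T(z)\ge0$, then $\langle v,\mathbf 1_T\rangle\ge\sqrt k/8$. The indices outside $I(z)$ contribute at most $\sqrt k/16$ to this sum. Therefore $2\sqrt{|T\cap I(z)|}\ge\sqrt k/16$, as required. ∎

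**Proof of Theorem 4.**

**Step 1. Parameters.** Let $R=B/8$, $k=\lfloor c_2\kappa\rfloor$ and $j=c_3k$. Let $n$ be the largest multiple of $k$ not exceeding $M/2$, and define $\gamma$ and $d$ as in Lemma 2. Put
$$E=2\eta_jB+\tau(j+1)\log n.$$
The definition of $\kappa$ gives
$$\delta\le c_2^{p/2}Bk^{-p/2},\qquad\tau k\log M\le c_2^{1+p/2}Bk^{-p/2}.$$
We choose the integer $c_3$ large, then $c_2\in(0,1)$ small, and finally $\kappa_0$ large. These choices ensure that $j$ is admissible and that
$$E+4\delta\le\gamma/1024,\qquad2\tau d\le\gamma.\tag{15}$$
Since $\kappa_0\le\kappa\le\sqrt M$, we may also assume that $n\ge M/4$, that $d<M$, and that $k$ and $M$ exceed any fixed constant.

**Step 2. Instances.** The decision is $(z,t)\in\mathcal Z_0\times[0,32\gamma]$. At each $x_i$ we place two groups of observations, each of weight $1/(2n)$. Their effective losses are
$$h_i(z,t)=\max\{a_i(z)+b(z),\,t\},\qquad h_{n+i}(z,t)=-\tfrac{63}{64}t.$$
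In the *null* instance, $b=0$. In the *planted* instance, $b=\max\{0,\max_{T\in\mathcal T}b_T\}$, where $\mathcal T$ is a uniformly random partition of $[n]$ into sets of size $k$.

These losses are convex and take values in $[-2R,6R]$. Adding $2R$ places them in $[0,B]$, and we suppress this shift. The oracle returns the minimum-norm subgradient of the displayed formulas, so its answer depends only on their local behavior.

Three modifications turn these into instances of the form required by the theorem.

- We split groups into identical copies with rational weights until there are exactly $M$. This leaves $J$ unchanged.
- We separate coinciding covariates by a small displacement. As the displacement tends to zero, the change in $J$ tends to zero uniformly over rules and over losses in $[0,B]$. For $\epsilon>0$, this holds because the kernels converge in $L^1$. For $\epsilon=0$, it holds because the supremum in $U_m$ can be restricted to $\lambda\|x-x_m\|_p^p\le B$.
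- We place all observations of group $m$ at $y=ms\in\mathbb R$, and let $\Psi(\cdot,y)$ be the loss $h_m$ of the nearest such point. As $s\to\infty$, the resulting effective losses converge uniformly to the $h_m$. Their values and subgradients, and those of $\Psi$, can be computed from one call to the oracle for $h$.

We choose these modifications independently of $\mathcal T$, so that they change $J$ by at most $\delta/2$. The assumed algorithm then gives a $2\delta$-optimal rule for the unmodified instances, with the same budget and success probability.

**Step 3. Upper bounds on the optimal values.** Apply Theorem 2(2) to the $n$ losses $a_i$, with uniform weights, $u=0$, and $j$ in place of $k$. Lemma 2(1) gives $\Phi(0)\le2\eta_jB+\tau j\log n$. Let $f_0$ be the associated rule.

Under the losses $\max\{a_i,0\}$, this rule has objective at most $E$. For $\epsilon=0$, this is immediate from (4). For $\epsilon>0$, we use $e^{\max\{a_i,0\}/\tau}\le1+e^{a_i/\tau}$, Jensen's inequality, and (4). They bound the objective by $\tau\log(1+e^{\Phi(0)/\tau})\le E$.

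We use the rule $(f_0,0)$ in the null instance and $(f_0,32\gamma)$ in the planted instance. Since $\max\{a_i+b,32\gamma\}\le\max\{a_i,0\}+32\gamma$, we obtain
$$2v^*_{\rm null}\le E,\qquad2v^*_{\rm planted}\le E+\gamma/2.\tag{16}$$

**Step 4. A near-optimal rule reveals the instance.** For a rule $f=(z(\cdot),t(\cdot))$, let $\bar t=n^{-1}\sum_i\mathbb E_{K_i}t(X)$. When $\epsilon=0$, we interpret $K_i$ as the point mass at $x_i$. Jensen's inequality gives
$$U_i(f)\ge\mathbb E_{K_i}t(X),\qquad U_{n+i}(f)\ge-\tfrac{63}{64}\mathbb E_{K_i}t(X).$$
Hence $2J(f)\ge\bar t/64$. If $f$ is $2\delta$-optimal in the null instance, (15) and (16) give $\bar t\le\gamma/16$.

In the planted instance, (3) and Lemma 2(2) give $k^{-1}\sum_{i\in T}U_i(f)\ge\gamma$ for every $T\in\mathcal T$. Hence $2J(f)\ge\gamma-\bar t$. If $f$ is $2\delta$-optimal, (15) and (16) give $\bar t\ge\gamma/2-\gamma/1024$.

Consider the following test. Train the algorithm, evaluate its rule at $n_0$ independent draws from $n^{-1}\sum_iK_i$, and accept if the average of $t$ exceeds $\gamma/4$. Since $t\in[0,32\gamma]$, Hoeffding's inequality gives a universal $n_0$ for which this average is within $\gamma/16$ of $\bar t$ with probability $0.99$.

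The test accepts with probability at most $0.35$ in the null instance and at least $0.65$ in every planted instance. If the budget is $\mathsf Q$, the test makes at most $n_0\mathsf Q$ oracle calls.

**Step 5. Indistinguishability.** Run the test on the null and planted instances with the same random seed. The two runs coincide unless the null run queries a point with $b_T(z)\ge0$ for some $T\in\mathcal T$. Indeed, at every other point the losses agree on a neighborhood.

The queries of the null run are independent of $\mathcal T$, and each block of $\mathcal T$ is a uniformly random $k$-element set. By Lemma 2(3), a fixed query satisfies $b_T(z)\ge0$ for a given block with probability at most
$$\binom k{\lceil k/1024\rceil}\Big(\frac{1024k}n\Big)^{\lceil k/1024\rceil}\le2^k\Big(\frac{4096}{\sqrt M}\Big)^{k/1024}.$$
A union bound over queries and blocks gives
$$0.3\le n_0\mathsf Q\,M\,2^k\big(4096/\sqrt M\big)^{k/1024}.$$
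For large $k$ and $M$, this implies $\mathsf Q\ge M^{k/4096}$. Since $k\ge c_2\kappa/2$, the theorem follows. ∎

### B.6 Proof of Theorem 5 in Section 5.2

We use the following consequence of the PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou & Yannakakis (1991). There are constants $d_0$ and $c>0$ such that approximating the maximum cut within $cn$, on $n$-vertex graphs of maximum degree $d_0$, is NP-hard. Under Gap-ETH, this task requires time $2^{\Omega(n)}$. By adding isolated vertices, we may assume that $n\ge2$ is a power of two.

**Step 1. Construction.** Let $\mathsf A$ be the adjacency matrix. Let $Q=(d_0+1)I-\mathsf A$ and $d_1=2d_0+1$, so that $\|Q\|_{\rm op}\le d_1$. The matrix $Q$ is the Gram matrix of integer vectors $q_1,\dots,q_n$. To obtain $q_i$, take the $i$-th column of a signed incidence matrix and append $d_0+1-\deg(i)$ ones, in coordinates used by no other vector.

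Choose a power of two $\theta$ with $n/(12d_1)\le\theta^2\le n/(3d_1)$. Let $\mathsf H\in\{\pm1\}^{(n-1)\times n}$ be the Sylvester–Hadamard matrix without its constant row, and let $\mathsf H_i$ be its columns. The $M=2n$ observations are
$$x_{i,\pm}=\pm\theta q_i,\qquad y_{i,\pm}=\mathbf 1+\mathsf H_i.$$
The covariates are distinct. We take $\mathcal Z=[0,2]^{n-1}$, so each effective loss has oscillation at most $B=2n$.

For $\epsilon=0$, the effective loss is $\|z-y_{i,\pm}\|_1+(n-1)/4$. For $\epsilon>0$, it exceeds this expression by an amount in $[0,n\epsilon\log2]$. This follows in each coordinate from $\max\{e^a,e^{-a}\}=e^{|a|}\le e^a+e^{-a}$ and $\epsilon\log\mathbb E\,e^{\xi_j/\epsilon}=1/4$. It therefore suffices to analyze the losses $\|z-y_{i,\pm}\|_1$. Denote their optimal value by $\tilde v$.

**Step 2. The most profitable pool.** For $\pi\in\Delta_{2n}$, put $r_i=\pi_{i,+}+\pi_{i,-}$ and $s_i=\pi_{i,+}-\pi_{i,-}$. Then
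$$G(\pi)=n-1-\|\mathsf Hr\|_1,\qquad C(\pi)=\theta^2(d_0+1-s^\top Qs).$$
Let $\rho=\|r-\mathbf 1/n\|_2$. We have $\|\mathsf Hr\|_2^2=n\rho^2$ and $\|\mathsf Hr\|_\infty\le1$. Hence $\|\mathsf Hr\|_1\ge\max\{\sqrt n\rho,\,n\rho^2\}$.

Let $s'$ be obtained by clipping each entry of $s$ to $[-1/n,1/n]$. Since $|s_i|\le r_i$, we have $\|s-s'\|_2\le\rho$. Also, $\|s'\|_2\le1/\sqrt n$. Put $\mu=\max_{\sigma\in\{\pm1\}^n}\sigma^\top Q\sigma$. Convexity gives $s'^\top Qs'\le\mu/n^2$, and thus
$$s^\top Qs\le\frac\mu{n^2}+d_1\Big(\frac{2\rho}{\sqrt n}+\rho^2\Big)\le\frac\mu{n^2}+\frac{3d_1}n\|\mathsf Hr\|_1.$$
By the choice of $\theta$,
$$G(\pi)-C(\pi)\le v^\circ:=n-1-\theta^2(d_0+1)+\theta^2\mu/n^2.\tag{17}$$

**Step 3. The optimal value.** Let $\sigma$ attain $\mu$, and let $\pi^\sigma$ be uniform on the pairs $(i,\sigma_i)$. Both $\pi^\sigma$ and $\pi^{-\sigma}$ attain equality in (17), and their average is $w$. Hence (3) gives $\tilde v\ge v^\circ$.

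Since $v^\circ\ge0$ and $G\le n$, inequality (17) lets us apply Theorem 2(2) with $u=v^\circ\mathbf 1$. For every $k\ge1$, we obtain
$$v^\circ\le\tilde v\le v^\circ+4n/k+\epsilon k\log(2n).$$
Take $k=\lceil8n/\delta_0\rceil$. Let $\epsilon$ be either zero or a sufficiently small constant multiple of $1/(n\log_2n)$. Then $|v^*-v^\circ-(n-1)/4|\le\delta_0$.

If the graph has $m_0$ edges, then $\mu=(d_0+1)n-2m_0+4\,\mathrm{MaxCut}$. The coefficient of $\mathrm{MaxCut}$ in $v^\circ$ is therefore at least $1/(3d_1n)$. An estimate of $v^*$ within $\delta_0$ determines the maximum cut within $6d_1\delta_0n$. Choosing $\delta_0\le c/(6d_1)$ proves part 1.

Part 2 follows because $B=2n$ and, in the regularized case, $\beta$ has order $n^2\log n$. ∎

### B.7 Analysis for Remark 3 in Section 5.2

A soft regression tree sends its input left at each node with a probability given by a sigmoid of an affine function, and it outputs the expected leaf value. A forest averages its trees.

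Take a 3-CNF formula with $n$ variables and $\mathcal O(n)$ clauses, and let $\mathrm{val}$ be the largest fraction of clauses that can be satisfied. For each clause, build a tree of depth at most three that branches on the variables of the clause. Use the gate $\mathrm{sigmoid}(sx_i)$ for variable $i$, where $x_i$ now denotes the $i$-th coordinate of $x\in\mathbb R^n$. Give the value one to satisfying leaves and zero to the others.

The forest output $f(x)$ is the expected fraction of satisfied clauses under an independent random assignment. Hence $f\le\mathrm{val}$. Use a single observed covariate at the origin, with $\mathcal Z=[0,1]$ and $\Psi(z,y)=Bz$.

Fix an optimal assignment and a constant $c'>0$. With kernel probability $4^{-n}$, every coordinate lies beyond its quartile on the side that agrees with this assignment. For a large enough slope $s$, independent of $n$, we have $f\ge\mathrm{val}-c'$ on this event. Therefore
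$$\mathrm{val}-c'-\frac{n\log4}\beta\le\frac{J(f)}B\le\mathrm{val}.$$
Take $\beta=\lceil n\log4/c'\rceil$. An estimate of $J(f)$ within $c'B$ then determines $\mathrm{val}$ within $3c'$. For small $c'$, Gap-ETH implies that this takes time $2^{\Omega(n)}=2^{\Omega(\beta)}$. ∎
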